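# ONE GENERIC TIME COURSE IDENTIFIES AN ADDITIVE SIGMOID GENE NETWORK UNLESS TWO UNREGULATED GENES DECAY AT THE SAME RATE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gene regulatory networks are often reconstructed by regressing transcription rates on sigmoid functions of expression levels measured along one time course. The design is then a curve generated by the unknown network, and selection theory has had to assume that such a design identifies the model. We determine when it does. Consider an additive sigmoid network with positive linear degradation rates, of any size, wiring and parameter values. If no two unregulated genes have the same degradation rate, an arbitrarily short noise-free trajectory of all genes determines the network, for almost every initial state. Otherwise no trajectory does. When all degradation rates are distinct, the positive conclusion extends to nonadditive regulation functions of thermodynamic form. We then treat noisy data. For additive networks with bounded in-degree, parameters in a fixed compact range, separated rates among unregulated genes, and independent random initial values, a least squares procedure recovers every edge from one time course with polynomially many measurements. No eigenvalue, irrepresentable or marginal signal condition is imposed. With $p$ genes and $m$ time courses of $n$ points each, $n$ above a constant, the minimax threshold over this class is $m\log n\asymp\log p$.

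*Key words and phrases:* Concurvity, gene regulatory network, identifiability, nonlinear regression, ordinary differential equation, sigmoid function, variable selection.

## 1. Introduction

A time course experiment follows hundreds or thousands of genes through a single response to a stimulus. One hopes to learn from it which genes regulate which. A standard description of the expression levels $x=(x_1,\dots,x_p)^T$ is

$$x_i'(t)=F_i\{x(t)\},\qquad F_i(x)=y_i(x)-d_ix_i,\qquad x(0)=\xi, \tag{1.1}$$

where $d_i>0$ is a degradation rate and $y_i$ is a transcription rate. In the additive sigmoid model (Chen et al. (2004)),

$$y_i(x)=b_i+\sum_{j\in S_i}\beta_{ij}f\{\alpha_{ij}(x_j-\mu_{ij})\},\qquad f(u)=\frac1{1+e^{-u}}, \tag{1.2}$$

with $\alpha_{ij}>0$ and $\beta_{ij}\ne0$. The set $S_i$ contains the regulators of gene $i$.

Wu, Xue, Wu, and Wu (2014) treated (1.2) as a sparse nonlinear regression. They selected $S_i$ by combining independence screening with the nonnegative garrote, and applied the method to 254 genes observed at 13 times. Their theory concerns independent covariate vectors with a density, and assumes identifiability and a nonsingular information matrix. In the application, the covariate vectors lie on one curve, which the unknown network itself produces. Wherever a gene is monotone in time, every other gene is an exact function of it. The parametric form of (1.2) is then the only means of separating true regulators from false ones, and each false candidate brings three adjustable parameters. Whether this form is enough is the question studied here. We also take up the nonadditive models that those authors left for future work.

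The same difficulty runs through the literature on high-dimensional differential equations. Lu et al. (2011) and Wu, Lu, Xue, and Liang (2014) developed selection methods for linear and additive systems. Chen, Shojaie, and Witten (2017) proved selection consistency under eigenvalue and irrepresentable conditions on functions of the trajectory, and Meng and Wang (2026) obtained recovery bounds under restricted curvature. These are conditions on the solution of the unknown system. Other guarantees rely on noise that keeps driving the dynamics (Bento, Ibrahimi, and Montanari (2010)) or on many random restarts (Schaeffer, Tran, and Ward (2018)).

Identifiability from one deterministic trajectory is well understood for linear systems (Stanhope, Rubin, and Swigon (2014); Qiu et al. (2022)). Almost every dense linear system is identifiable, but sparse ones fail with positive probability (Casolo, Becker, and Kilbertus (2025)). For analytic systems that are linear in their parameters, Boullé et al. (2026) proved a zero-one law: either almost every input identifies the system or none does. Which alternative holds must be decided for each system. Differential algebra decides identifiability for a specified model at generic parameter values (Hong et al. (2020)), and chaos can give uniqueness among analytic vector fields (Shumaylov et al. (2025)). Results for recurrent nonlinear networks, such as Albertini and Sontag (1993) and Vanelli and Hendrickx (2024), use external inputs that the experimenter can vary. We know of no earlier result that settles the question for (1.1)–(1.2).

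We give a necessary and sufficient condition. Call a gene a *source* if it has no regulator. Almost every noise-free trajectory identifies the network if and only if no two sources have the same degradation rate. The network may have hubs, feedback, autoregulation and duplicated genes, and its parameters need not be generic. Competing networks may be dense, and their parameters may be tuned to the observed trajectory. For bounded in-degree and compact parameter ranges, we also show that identification is stable, with constants that do not depend on $p$. With independent random initial values and separated source rates, this gives exact selection from one noisy time course of polynomial size.

The proof does not try to describe the observed trajectory. If false models fitted on a set of initial states of positive measure, algebraic elimination would produce false models, with complex parameters, for almost all initial states. These include states of deep saturation, where the flow can be analyzed backward in time. There a false fit forces a certain ratio of amplitudes to be algebraic over the exponential polynomials. A divergent asymptotic series shows that it is not.

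Section 2 states the identification results and Section 3 treats noisy data. Section 4 relates the results to gene expression experiments, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2. Identification from a Single Time Course

### 2.1. Additive networks

An *additive network* is any system (1.1)–(1.2). The sets $S_i\subset\{1,\dots,p\}$ are arbitrary, and $i\in S_i$ is allowed. Write $\theta_i$ for the vector of parameters in $F_i$, and $x(t;\xi)$ for the solution. Fix any $T>0$. We say that $\xi$ *identifies* the network if no other additive network on the same genes has $x(\cdot\,;\xi)$ as a solution on $[0,T]$. A source is *tied* if another source has the same degradation rate. "Almost every" refers to Lebesgue measure.

**Theorem 1.** *Consider any additive network.*

(i) *If there are no tied sources, almost every $\xi\in\mathbb R^p$ identifies the network.*

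(ii) *If there are tied sources, no $\xi$ identifies the network.*

(iii) *In either case, suppose that no regulator of gene $i$ is a tied source. For almost every $\xi$, the true equation for gene $i$ is the only one of the form (1.1)–(1.2), with at most $|S_i|$ regulators, that holds along the trajectory on $[0,T]$.*

**Corollary 1.** *Suppose that an additive network has no tied sources. For almost every $\xi$, the following hold for every gene $i$.*

(i) *If $g(t)$ is the gradient of $F_i$ with respect to $\theta_i$, evaluated at $x(t;\xi)$, then $\int_0^Tg(t)g(t)^Tdt$ is positive definite.*

(ii) *Let $|S_i|\le s$. For almost every $(t_1,\dots,t_{3s+2})\in[0,T]^{3s+2}$, the only function of the form (1.2) with at most $s$ regulators that agrees with $y_i$ at all the points $x(t_l;\xi)$ is $y_i$ itself.*

**Remark 1.** Theorem 1(i) and Corollary 1(i) are the time course counterparts of Conditions (A2) and (A6) of Wu, Xue, Wu, and Wu (2014), with shape parameters attached only to edges that are present. Here they follow from the dynamics.

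**Remark 2.** The covariates may be exactly collinear. Suppose genes 2, 3 and 4 are regulated only by gene 1 and have identical parameters. Then $x_2-x_3$ and $x_2-x_4$ are both multiples of $e^{-d_2t}$, so every trajectory satisfies a relation $a^Tx(t)=0$ with $a\neq 0$. A linear network with this motif is never identified by one trajectory. An additive sigmoid network without tied sources still is.

### 2.2. Nonadditive networks

In thermodynamic models of transcription (Bintu et al. (2005)), the rate is a weighted average over promoter states. We take the weights to be exponential in $x$:

$$y_i(x)=\frac{\sum_{l=1}^{L_i}\beta_{il}\exp(a_{il}^Tx+b_{il})}{\sum_{l=1}^{L_i}\exp(a_{il}^Tx+b_{il})},\qquad a_{il}\in\mathbb R^p,\quad \beta_{il},b_{il}\in\mathbb R. \tag{2.1}$$

This class contains the sigmoids of all affine functions and is closed under sums and products. It therefore contains (1.2) and interactions of all orders among its terms. We call (1.1) with (2.1) a *thermodynamic network*.

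**Theorem 2.** *Consider a thermodynamic network with pairwise distinct degradation rates. For almost every $\xi$, every thermodynamic network that has $x(\cdot\,;\xi)$ as a solution on $[0,T]$ has the same rates $d_i$ and the same functions $y_i$ on $\mathbb R^p$. The competing network may have any number of terms.*

Some condition on the rates is needed. In the example of Remark 2, the function $f(a^Tx)-1/2$ can be added to any equation without changing the trajectory.

## 3. Selection and Estimation from Noisy Time Courses

### 3.1. Method

Suppose that $m\ge1$ experiments start from unknown states $\xi^1,\dots,\xi^m$, and that we observe

$$X_{jl}^e=x_j(lT/n;\xi^e)+\epsilon_{jl}^e,\qquad j\le p,\quad l\le n,\quad e\le m.$$

Transcription rates need not be measured. Divide $[0,T]$ into $\lfloor n^{1/3}\rfloor$ equal intervals, and let $\hat x_j^e$ be the step function obtained by averaging the observations in each interval.

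Let $F_{S,\theta}$ be the candidate right-hand side for gene $i$ with regulator set $S$ and parameter $\theta$. Here $\theta$ ranges over the compact set $\Theta_S$ specified by (C2) or (C3) below. We use an integral matching criterion of the type studied by Dattner and Klaassen (2015):

$$\mathrm{RSS}_i(S,\theta)=\frac1m\sum_{e=1}^m\int_0^T\Big[\hat x_i^e(t)-\hat x_i^e(0)-\int_0^tF_{S,\theta}\{\hat x^e(u)\}\,du\Big]^2dt. \tag{3.1}$$

Let $(\hat S_i,\hat\theta_i)$ minimize (3.1) over $|S|\le s$ and over a grid of mesh $1/n$ in $\Theta_S$. Put $\hat F_i=F_{\hat S_i,\hat\theta_i}$. For a fixed model size, the number of operations is polynomial in $p$, $n$ and $m$.

### 3.2. Asymptotic properties

Fix integers $s,L\ge1$ and constants $B\ge1$ and $\sigma>0$. Let $0<\gamma\le1$. We use the following conditions.

(C1) All coordinates of $\xi^1,\dots,\xi^m$ are independent, with densities bounded by $B$ and supported in $[-B,B]$. The errors are independent $N(0,\sigma^2)$ variables, independent of the initial states.

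(C2) The network is additive with $|S_i|\le s$. The numbers $d_i,\alpha_{ij},|\beta_{ij}|$ lie in $[1/B,B]$, and $b_i,\mu_{ij}$ lie in $[-B,B]$. The rates of any two sources differ by at least $\gamma$.

(C3) The network is thermodynamic with $L_i=L$, and the vectors $a_{il}$ are supported on a set $S_i$ of at most $s$ genes. The rates lie in $[1/B,B]$ and all other parameters lie in $[-B,B]$. Any two rates differ by at least $\gamma$.

If there is at most one source, we may take $\gamma=1$ in (C2). Neither (C2) nor (C3) restricts out-degrees or cycles.

**Theorem 3.** *There are $\kappa>0$ and $n_0$, depending only on $(s,L,B,T,\sigma)$, with the following property. Assume (C1), and let $n\ge\max(n_0,\gamma^{-1/\kappa})$. For all $p$ and $m$, each of the following holds with probability at least $1-p^{s+1}n^{-\kappa m}$.*

(i) *Under (C2), $\hat S_i=S_i$ and $\|\hat\theta_i-\theta_i\|_\infty\le n^{-\kappa}$ for every $i$.*

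(ii) *Under (C3), $\sup_{x\in[-B,B]^p}|\hat F_i(x)-F_i(x)|\le n^{-\kappa}$ for every $i$.*

The next result limits all procedures, including screening procedures that only return a list of candidates.

**Theorem 4.** *Assume (C1), and let $1\le M<p-2$. Consider any procedure that returns a list $\hat{\mathcal M}$ of at most $M$ candidate regulators of gene $p$. There is a network satisfying (C2), with exactly one regulator per gene, for which*

$$P(S_p\subset\hat{\mathcal M})\le\frac{m(\tfrac12\log n+C)}{\log\{(p-2)/M\}},$$

*where $C$ depends only on $B$ and $\sigma$. This remains true if the initial states are revealed and the transcription rates are also measured, at the same times and with independent $N(0,\sigma^2)$ errors.*

**Remark 3.** Fix $\gamma$ and let $n$ exceed the constant in Theorem 3. Over the class (C2), selection is uniformly consistent as $p\to\infty$ if $m\log n\ge(s+2)\kappa^{-1}\log p$. No procedure is uniformly consistent if $m\log n\le c\log p$ for a small constant $c$. Thus the minimax threshold is $m\log n\asymp\log p$. For one time course, a polynomial number of measurements is sufficient and, in the worst case, necessary.

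**Remark 4.** If the rates are drawn independently from bounded densities, they are $p^{-3}$-separated with probability $1-O(1/p)$. Theorem 3 then gives a polynomial sample size for every wiring diagram of in-degree at most $s$, in both models.

## 4. Application to Gene Expression Experiments

Wu, Xue, Wu, and Wu (2014) had measurements of both expression and transcription at 13 times, and selected at most three regulators per gene. Under the assumptions of Corollary 1, eleven exact measurements at generic times determine three regulators and their parameters, however many candidates there are. The obstacle in such an experiment is therefore precision. Theorem 4 shows that it is a real one. The non-polynomial dimensionality available for independent designs cannot be reached uniformly over (C2) with a bounded number of time courses.

Experiments often begin at a steady state. Suppose that the basal rates are $b^0$ before a stimulus and $b$ after it. A steady state $\xi$ before the stimulus satisfies $b^0=b-F(\xi)$. Smooth maps of $\mathbb R^p$ send null sets to null sets. Hence, when there are no tied sources, for almost every $b^0$ each such steady state identifies the network.

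Theorem 1(i) also bears on unmeasured genes. Under its assumptions, if a regulator of gene $i$ is missing from the data, no equation of the form (1.1)–(1.2) in the measured genes fits gene $i$ exactly.

## 5. Discussion

For additive sigmoid networks, a tie between two sources is the only obstruction to identification from a generic trajectory. Its absence, quantified by $\gamma$, replaces the design conditions usually assumed for consistent selection.

The exponent $\kappa$ comes from a Łojasiewicz-type inequality. We have not computed it, and it may be very small, so Theorem 3 gives the order of the threshold but not a usable sample size. Theorem 4 is a worst-case statement, and particular networks may be much easier. Our estimator searches all subsets of size at most $s$, and we make no claim about screening followed by the garrote. Finally, the results assume a correctly specified model and a generic initial state. They do not cover a stimulus that shifts the basal rates of only a few genes, or Hill functions of untransformed concentrations.

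## Appendix: Proofs

Let $V=\sum_jF_j\,\partial/\partial x_j$, so that $V^kG(\xi)$ is the $k$th derivative of $G\{x(t;\xi)\}$ at $t=0$. Fix a gene $i$ and a set of genes $U\ni i$. We treat two cases together.

*Case (a).* The network is additive, and no two sources in $U$ have the same rate. Let $\mathcal G_q$ consist of the functions

$$G(x)=\beta_0+\beta_0'x_i+\sum_{l=1}^q\big\{\beta_lf(u_l)+(\beta_l'+\beta_l''x_{j(l)})f'(u_l)\big\},\qquad u_l=\alpha_l(x_{j(l)}-\mu_l), \tag{A.1}$$

with $j(l)\in U$ and $\alpha_l\neq0$.

*Case (b).* The network is thermodynamic with distinct rates. Let $\mathcal G_q$ consist of the functions

$$G(x)=\sum_{l=1}^q(\beta_l+\beta_l'x_i)\exp(a_l^Tx), \tag{A.2}$$

with each $a_l$ supported on $U$.

The parameters in (A.1) and (A.2) may be complex. When (A.1) is considered at an initial state, it is understood that no $u_l$ is at a pole of $f$ there. The main step is the following result.

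**Proposition 1.** *For each $q$ there is an integer $K(q)\ge1$, independent of the network and of $p$, such that the following holds in both cases when $|U|\le q$. For almost every $\xi\in\mathbb R^p$, the only $G\in\mathcal G_q$ with $V^kG(\xi)=0$ for all $0\le k\le K(q)$ is the zero function.*

### A.1. The flow backward in time

Write $\tilde x(\tau)=x(-\tau;\xi)$. The functions $c_j$ below are Koopman eigenfunctions, in the sense used by Mauroy, Mezić, and Moehlis (2013), attached to infinity instead of to an equilibrium.

**Lemma 1.** *In both cases there are a convex open set $\Omega\subset\mathbb C^p$ that meets $\mathbb R^p$, and nowhere vanishing holomorphic functions $c_1,\dots,c_p$ on $\Omega$, with the following properties. For $\xi\in\Omega$, the solution $\tilde x(\tau)$ exists for all $\tau\ge0$, and*

$$\tilde x_j(\tau)=c_j(\xi)e^{d_jτ}+O(1)\quad\text{as }\tau\to\infty. \tag{A.3}$$

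*For complex $\tau$ near zero,*

$$c_j\{\tilde x(\tau)\}=e^{d_j\tau}c_j(\xi). \tag{A.4}$$

**Proof.** In case (a), translate the coordinates so that $b_j+\sum_h\beta_{jh}=0$ for all $j$. This changes only the $b_j$ and $\mu_{jh}$, and it preserves $\mathcal G_q$. We keep this normalization through Section A.3. Then

$$\tilde x_j'=d_j\tilde x_j+r_j(\tilde x),\qquad r_j(x)=\sum_{h\in S_j}\frac{\beta_{jh}}{1+e^{\alpha_{jh}(x_h-\mu_{jh})}}.$$

There are $R_0,C_0,\varepsilon>0$ such that, where $\min_h\operatorname{Re}x_h\ge R_0$, each $r_j$ is holomorphic and $|r_j(x)|\le C_0\exp(-\varepsilon\min_h\operatorname{Re}x_h)$. Let

$$\Omega=\{\xi:\operatorname{Re}\xi_j>2R_0+2C_0/\min_hd_h\ \text{ for all }j\}.$$

While the solution stays in the first region,

$$e^{-d_j\tau}\tilde x_j(\tau)=\xi_j+\int_0^\tau e^{-d_ju}r_j\{\tilde x(u)\}\,du. \tag{A.5}$$

This gives $\operatorname{Re}\tilde x_j(\tau)\ge e^{d_j\tau}\operatorname{Re}\xi_j/2>R_0$, so the solution never leaves that region. Let $c_j(\xi)$ be the limit of (A.5). The convergence is uniform, so $c_j$ is holomorphic. Its real part is positive, and (A.3) follows because $r_j$ is bounded.

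In case (b), consider points with $x_j=v_je^{d_j\tau}$, where $|v_j-1|<1/2$ and $\tau\ge\tau_0$. For a nonzero real vector $a$, the real part of $a^Tx$ is dominated by the coordinate with the largest rate in the support of $a$. It therefore tends to $+\infty$ or to $-\infty$ with $\tau$, uniformly in $v$. Merge terms of (2.1) that have the same vector $a_{il}$. For large $\tau_0$, one term in each denominator then exceeds twice the sum of the others in modulus. So the $y_j$ are holomorphic at these points, with a bound $C_0$ that does not grow with $\tau_0$.

Enlarge $\tau_0$ until $C_0e^{-d_j\tau_0}/d_j<1/4$ for all $j$, and put $\Omega=\{\xi:|e^{-d_j\tau_0}\xi_j-1|<1/4\text{ for all }j\}$. Equation (A.5), with $r_j=-y_j$, shows that $e^{-d_j(\tau+\tau_0)}\tilde x_j(\tau)$ stays within $1/2$ of $1$. The same conclusions follow.

In both cases, (A.4) holds for small real $\tau\ge0$ by the definition of $c_j$ as a limit. It extends to small complex $\tau$ by analyticity. ∎

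The next lemma compares exponential tails, a classical way to prove linear independence; see Sussmann (1992) for sigmoids of affine functions.

**Lemma 2.** *Let $\xi\in\Omega$, and suppose that a nonzero $G\in\mathcal G_q$ vanishes along the trajectory near $\xi$. Then we are in case (a). Moreover, there are $l,l'$ such that the genes $j=j(l)$ and $k=j(l')$ are distinct, $d_j=d_k$, and $c_j(\xi)/c_k(\xi)$ is a rational multiple of $\alpha_{l'}/\alpha_l$.*

**Proof.** We may replace $\xi$ by $\tilde x(\sqrt{-1}\,\eta)$ for a small real $\eta$. By (A.4), this rotates $c_j$ through the angle $d_j\eta$, and leaves $c_j/c_k$ unchanged when $d_j=d_k$. After the replacement, $G\{\tilde x(\tau)\}$ is meromorphic near $[0,\infty)$ and vanishes near zero. It therefore vanishes identically.

In case (b), merge and delete terms so that the $a_l$ are distinct and their coefficients are not identically zero. Choose $\eta$ so that every nonzero number $(a_{lj}-a_{l'j})c_j$ has nonzero real part. The rates are distinct, so by (A.3) the real part of $(a_l-a_{l'})^T\tilde x(\tau)$ tends to $\pm\infty$ exponentially fast when $l\ne l'$. Also $\log|\beta_l+\beta_l'\tilde x_i(\tau)|=O(\tau)$. Thus one term of (A.2) dominates all the others, which is a contradiction.

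In case (a), consider the numbers

$$N\alpha_lc_{j(l)}-N'\alpha_{l'}c_{j(l')},\qquad N,N'\in\mathbb Z,\quad d_{j(l)}=d_{j(l')}.$$

Choose $\eta$ so that each of them is zero or has nonzero real part. This excludes only countably many $\eta$. Since $f(-u)=1-f(u)$, we may change signs so that $\operatorname{Re}(\alpha_lc_{j(l)})>0$ for every $l$. Then $\operatorname{Re}u_l\to\infty$ along the trajectory, and the sum over $l$ in (A.1) stays bounded. As $\tilde x_i$ is unbounded, $\beta_0'=0$.

Let $g_j(x_j)$ collect the terms of (A.1) with $j(l)=j$. At least one $g_j$ is nonconstant. Expanding $f$ and $f'$ in powers of $e^{-u}$ gives, far along the trajectory,

$$g_j(x_j)=g_j^\infty+\sum_\omega P_{j\omega}(x_j)e^{-\omega x_j}.$$

Here $g_j^\infty$ is a constant, the $P_{j\omega}$ are affine, and $\omega$ runs over the distinct positive integer multiples of the $\alpha_l$ with $j(l)=j$. The numbers $\operatorname{Re}(\omega c_j)$ are distinct and have no finite accumulation point. For nonconstant $g_j$, let $\omega_j$ minimize $\operatorname{Re}(\omega c_j)$ subject to $P_{j\omega}\neq0$. By (A.3),

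$$\log\big|g_j\{\tilde x_j(\tau)\}-g_j^\infty\big|=-\operatorname{Re}(\omega_jc_j)\,e^{d_j\tau}+O(\tau).$$

Letting $\tau\to\infty$ shows that $\beta_0+\sum_jg_j^\infty=0$. Hence $\sum_j(g_j-g_j^\infty)$ vanishes along the trajectory. If the pairs $(d_j,\operatorname{Re}(\omega_jc_j))$ were all distinct, the lexicographically smallest would give a dominant term in this sum. So there are $j\ne k$ with $d_j=d_k$ and $\operatorname{Re}(\omega_jc_j-\omega_kc_k)=0$. By the choice of $\eta$, $\omega_jc_j=\omega_kc_k$. ∎

### A.2. A transcendence lemma

An *exponential polynomial* is a finite sum $\sum_aP_a(x)e^{a^Tx}$, with $a\in\mathbb R^p$ and complex polynomials $P_a$. Let $\mathcal R$ be the ring of quotients of exponential polynomials whose denominators have no zero in $\mathbb R^p$. This ring contains the $F_j$ and is closed under differentiation. Its elements are real analytic, so it is an integral domain and each nonzero element vanishes only on a null set. Let $\mathcal K$ be its field of fractions.

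**Lemma 3.** *In case (a), let $j\ne k$ belong to $U$, with $d_j=d_k$. Then $c_j/c_k$ satisfies no nonzero polynomial equation over $\mathcal R$ on $\Omega\cap\mathbb R^p$.*

**Proof.** Suppose that it does. Then so does $W(\xi)=\xi_kc_j(\xi)/c_k(\xi)-\xi_j$. Clearing denominators gives a finite identity

$$\sum_{N,a}P_{N,a}(\xi)\,e^{-a^T\xi}\,W(\xi)^N=0, \tag{A.6}$$

in which the pairs $(N,a)$ are distinct and the polynomials $P_{N,a}$ are nonzero.

Let $\mathcal E$ be the set of pairs $(h,\alpha_{gh})$ with $g\in\{j,k\}$ and $h\in S_g$. It is nonempty, because $j$ and $k$ are not both sources. For $(h,\alpha)\in\mathcal E$ and $g\in\{j,k\}$, put $A_g=\beta_{gh}e^{\alpha\mu_{gh}}$ if $h\in S_g$ and $\alpha_{gh}=\alpha$, and put $A_g=0$ otherwise. Then $(A_j,A_k)\ne(0,0)$. Choose $v\in(0,\infty)^p$ such that:

- all $P_{N,a}(v)$ are nonzero, and distinct vectors $a$ in (A.6) have distinct values $a^Tv$;
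- distinct pairs $(h,\alpha)\in\mathcal E$ have distinct values $\alpha v_h$;
- $A_jv_k\ne A_kv_j$ for every pair in $\mathcal E$.

Almost every $v$ qualifies. Let $(h,\alpha)$ be the pair with the smallest value $\omega=\alpha v_h$. We take $\xi=\lambda v$ and let $\lambda\to\infty$. Below, $\varepsilon>0$ may decrease from line to line.

By (A.5) and the bound on the $r_g$, every gene $g$ satisfies $\tilde x_g(\tau)=e^{d_g\tau}\{\lambda v_g+O(e^{-\varepsilon\lambda})\}$, uniformly in $\tau\ge0$. With $u=e^{d_h\tau}\ge1$ and $\lambda$ large, it follows that

$$\big|e^{-\alpha\tilde x_h(\tau)}-e^{-\omega\lambda u}\big|\le Ce^{-\varepsilon\lambda}\,ue^{-(\omega\lambda-1)u}\le C'e^{-(\omega+\varepsilon)\lambda}.$$

The other edges into $j$ and $k$ contribute $O(e^{-(\omega+\varepsilon)\lambda})$ to $r_j$ and $r_k$, uniformly in $\tau$. So do the higher powers of $e^{-\alpha\tilde x_h}$. Hence, for $g\in\{j,k\}$,

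$$c_g(\lambda v)=\lambda v_g+e^{-\omega\lambda}\{A_g\phi(\lambda)+O(e^{-\varepsilon\lambda})\},$$

where, with $\nu=d_j/d_h>0$,

$$\phi(\lambda)=\int_0^\infty\exp\{-d_j\tau-\omega\lambda(e^{d_h\tau}-1)\}\,d\tau=\frac1{d_h}\int_0^\infty\frac{e^{-\omega\lambda u}}{(1+u)^{1+\nu}}\,du.$$

Therefore

$$W(\lambda v)=e^{-\omega\lambda}\{A\phi(\lambda)+O(e^{-\varepsilon\lambda})\},\qquad A=A_j-A_kv_j/v_k\ne0.$$

Substitute this into (A.6), and keep the terms for which $a^Tv+N\omega$ is smallest. There is at most one such term for each $N$. We obtain a nonzero polynomial $P$ in two variables with $P\{\lambda,\phi(\lambda)\}=O(e^{-\varepsilon\lambda})$.

Repeated integration by parts gives the asymptotic expansion

$$\phi(\lambda)\sim\hat\phi(\lambda)=\frac1{d_h}\sum_{N\ge0}\frac{(-1)^N(1+\nu)(2+\nu)\cdots(N+\nu)}{(\omega\lambda)^{N+1}}.$$

Asymptotic expansions respect sums and products, so $P(\lambda,\hat\phi)=0$ as a formal Laurent series in $1/\lambda$. By the Newton–Puiseux theorem, a formal Laurent series that is algebraic over $\mathbb C(\lambda)$ converges for large $|\lambda|$. But $\hat\phi$ diverges for every $\lambda$, since $(1+\nu)\cdots(N+\nu)\ge N!$. This is a contradiction. ∎

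### A.3. Proof of Proposition 1

*Step 1: polynomial equations.* In case (a), fix the genes $j(1),\dots,j(q)$; there are finitely many choices. Let $w$ list the coefficients in (A.1), the $\alpha_l$, and variables $z_l$ that stand for the values of $f(u_l)$ at $\xi$. The $z_l$ replace the $\mu_l$. Since $f'=f(1-f)$, the expression (A.1) becomes a polynomial $\mathbf G\in\mathcal R[w]$. Extend $V$ to a derivation $D$ of $\mathcal R[w]$, and of $\mathcal K[w]$, by

$$Dz_l=\alpha_lz_l(1-z_l)F_{j(l)},$$

with $D$ equal to zero on the other entries of $w$.

In case (b), let $w$ list the entries of the $a_l$ indexed by $U$, and variables $z_l,z_l'$ that stand for $\beta_le^{a_l^T\xi}$ and $\beta_l'e^{a_l^T\xi}$. Put

$$\mathbf G=\sum_l(z_l+z_l'x_i),\qquad Dz_l=(a_l^TF)z_l,\qquad Dz_l'=(a_l^TF)z_l',\qquad Da_l=0.$$

Fix a real $\xi$. Every complex $w$, with all $\alpha_l\ne0$ in case (a), determines a function $G_{\xi,w}\in\mathcal G_q$. In case (a), a term with $z_l\in\{0,1\}$ is read as a constant and absorbed into $\beta_0$. Every member of $\mathcal G_q$ arises in this way, and

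$$V^kG_{\xi,w}(\xi)=(D^k\mathbf G)(\xi,w).$$

Each partial derivative of $G_{\xi,w}$ at $\xi$, of any order including zero, is also given by an element of $\mathcal R[w]$. Let $\mathcal H$ be the countable set of these elements, each multiplied by $\prod_l\alpha_l$ in case (a). Then $w$ determines a nonzero member of $\mathcal G_q$ exactly when $H(\xi,w)\neq0$ for some $H\in\mathcal H$.

*Step 2: a bounded number of derivatives suffices.* Let $I_k$ be the ideal of $\mathcal K[w]$ generated by $\mathbf G,\dots,D^k\mathbf G$. If $I_{k+1}=I_k$, then $I_k$ is stable under $D$, and the chain is constant from there on. We claim that this happens by an index $K(q)$. This is the chain bound of Seidenberg (1971); Novikov and Yakovenko (1999) studied such chains for derivatives along a vector field. We include the short argument.

The number of variables in $w$ is bounded in terms of $q$, and $D^k\mathbf G$ has degree at most $2k+3$ in $w$. Fix a monomial order that refines degree. If $I_k\ne I_{k-1}$, the normal form of $D^k\mathbf G$ modulo $I_{k-1}$ is a nonzero element of $I_k$. Its leading monomial has degree at most $2k+3$ and is divisible by none of the leading monomials obtained earlier. Sequences of monomials with these two properties form a finitely branching tree. By Dickson's lemma the tree has no infinite branch, so by König's lemma it has finite height.

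The tree does not depend on the coefficients, which is where the network enters. Hence there is $K=K(q)$ such that $I_K$ contains $D^k\mathbf G$ for all $k$.

*Step 3: every $H\in\mathcal H$ has a power in $I_K$.* Suppose not. By the Nullstellensatz, there is a point $w^*$, with coordinates algebraic over $\mathcal K$, at which all $D^k\mathbf G$ vanish and $H$ does not. Choose a nonzero $\Delta\in\mathcal R$ such that the ring

$$\mathcal R^*=\mathcal R[1/\Delta,\ w^*,\ 1/H(w^*)]$$

is integral over $\mathcal R[1/\Delta]$.

We now choose $\xi\in\Omega\cap\mathbb R^p$ with $\Delta(\xi)\neq0$. In case (a) we impose a further requirement. The $\alpha_l^*$ are units of $\mathcal R^*$, since they divide $H(w^*)$. For each $l,l'$ and each rational $r$, fix a monic polynomial over $\mathcal R[1/\Delta]$ that has $r\alpha_{l'}^*/\alpha_l^*$ as a root. Substitute $c_j/c_k$ into it, where $j\ne k$ are in $U$ and $d_j=d_k$, and multiply by a power of $\Delta$. By Lemma 3, the result is a nonzero analytic function on the connected set $\Omega\cap\mathbb R^p$. There are countably many such functions, and we choose $\xi$ so that none of them vanishes at it.

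A homomorphism into an algebraically closed field extends to any integral extension (Atiyah and Macdonald (1969, Chapter 5)). So evaluation at $\xi$ extends to a homomorphism $\mathcal R^*\to\mathbb C$. Let $w$ be the image of $w^*$. Then $H(\xi,w)\ne0$, and $(D^k\mathbf G)(\xi,w)=0$ for all $k$. Thus $G_{\xi,w}$ is a nonzero member of $\mathcal G_q$ that vanishes along the trajectory near $\xi$.

In case (b) this contradicts Lemma 2. In case (a), Lemma 2 shows that some ratio $c_j(\xi)/c_k(\xi)$ is the image of some $r\alpha_{l'}^*/\alpha_l^*$. It is then a root of the corresponding monic polynomial evaluated at $\xi$, contrary to the choice of $\xi$.

*Step 4: conclusion.* Clear denominators in Step 3. For each $H\in\mathcal H$ we get a nonzero $\Delta_H\in\mathcal R$, an integer $N$, and elements $Q_k\in\mathcal R[w]$ with

$$\Delta_HH^N=\sum_{k=0}^KQ_k\,D^k\mathbf G.$$

For almost every $\xi$, no $\Delta_H$ vanishes at $\xi$. For such $\xi$ and every $w$, the equations $(D^k\mathbf G)(\xi,w)=0$, $k\le K$, force $H(\xi,w)=0$ for all $H\in\mathcal H$. This proves the proposition. ∎

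### A.4. Proofs for Section 2

**Proof of Theorem 1.** (i) Apply Proposition 1, for each $i$, with $U=\{1,\dots,p\}$ and $q=2p$. If a second network $\bar F$ has the same trajectory, then $F_i-\bar F_i\in\mathcal G_q$ vanishes along it. For almost every $\xi$, it follows that $F_i=\bar F_i$ on $\mathbb R^p$.

The sigmoids are bounded, so $d_i=\bar d_i$. For each $j$, the difference of the two terms in $x_j$ is constant, where an absent term is read as zero. Its limits at $-\infty$ and $+\infty$ show that the constant is zero and that $\beta_{ij}=\bar\beta_{ij}$. Since $f$ is injective, the $\alpha_{ij}$ and $\mu_{ij}$ agree on the edges. Finally $b_i=\bar b_i$.

(ii) Let $j$ and $k$ be sources with the same rate. Both are affine functions of $e^{-d_jt}$. If $x_k$ is constant, add $f(x_k)-f(\xi_k)$ to $F_j$. If $x_j$ is constant, add $f(x_j)-f(\xi_j)$ instead. Otherwise $x_j(t)=\lambda x_k(t)+\lambda_0$ with $\lambda\neq0$, and we add $f(x_j)-f(\lambda x_k+\lambda_0)$. If $\lambda<0$, rewrite the last term using $f(-u)=1-f(u)$. In each case we obtain a different additive network with the same trajectory.

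(iii) Let $U$ contain every gene that is not a tied source, and one representative of each class of tied sources. If $i$ is in such a class, take it as the representative. For almost every $\xi$, each tied source is a nonconstant affine function of its representative along the trajectory. A competing equation can therefore be rewritten using only genes in $U$. By Proposition 1, the rewritten right-hand side equals $F_i$.

The terms for genes in $S_i$ were not rewritten. As in (i), they must coincide with the true terms. A competitor with at most $|S_i|$ regulators has no further terms, so it is the true equation. ∎

**Proof of Corollary 1.** (i) A linear combination of the entries of the gradient belongs to $\mathcal G_p$. If it vanishes along the trajectory, it vanishes on $\mathbb R^p$ by Proposition 1. With $u_j=\alpha_{ij}(x_j-\mu_{ij})$, the functions $1$, $x_i$, and $f(u_j)$, $f'(u_j)$, $x_jf'(u_j)$ for $j\in S_i$ are linearly independent. Indeed, their behavior as $x_j\to\pm\infty$ eliminates the coefficients of $x_i$, $f(u_j)$ and $1$, and $f'>0$ eliminates the rest. Since $\alpha_{ij}\beta_{ij}\ne0$, the combination is trivial.

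(ii) We use a dimension count as in Sontag (2002). Fix $S$ with $|S|\le s$. The parameters $\theta$ of the functions (1.2) with regulator set $S$, other than the true function, form an open subset of $\mathbb R^{3|S|+1}$. Let $\psi(\theta,t)$ be the difference between such a function and $y_i$ at $x(t;\xi)$.

By Theorem 1(i), $\psi(\theta,\cdot)$ is a nonzero analytic function for every $\theta$. At each zero of $\psi$, there is thus a $k$ with $\partial_t^k\psi=0$ and $\partial_t^{k+1}\psi\neq0$. By the implicit function theorem, the zeros are covered by countably many smooth graphs $t=t(\theta)$. So the bad tuples lie in countably many smooth images of open sets of dimension at most $3s+1$. These images are null in $\mathbb R^{3s+2}$. ∎

**Proof of Theorem 2.** Multiply $F_i-\bar F_i$ by the two positive denominators. The product has the form (A.2) for some $q$. Apply Proposition 1 with $U=\{1,\dots,p\}$, for all $q\ge p$ and all $i$. Outside a countable union of null sets, $F_i=\bar F_i$ on $\mathbb R^p$. Since $y_i$ and $\bar y_i$ are bounded, $d_i=\bar d_i$ and $y_i=\bar y_i$. ∎

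### A.5. Stability with constants independent of the dimension

From now on, constants depend only on $(s,L,B,T,\sigma)$. Fix $i$ and $S$ with $|S|\le s$. Under (C2), call $\theta\in\Theta_S$ *$\rho$-wrong* if $S\ne S_i$, or if $S=S_i$ and $\|\theta-\theta_i\|_\infty\ge\rho$. Under (C3), call it $\rho$-wrong if $\max_{[-B,B]^p}|F_i-F_{S,\theta}|\ge\rho$. Put

$$G_\theta=F_i-F_{S,\theta},\qquad\Gamma_\theta(t;\xi)=\int_0^tG_\theta\{x(u;\xi)\}\,du.$$

**Proposition 2.** *There are constants $A,C,\rho_0>0$ with the following property. Assume (C2) or (C3), and let $\xi$ be distributed as in (C1). For $0<\rho\le\min(\gamma,\rho_0)$,*

$$P\big\{\|\Gamma_\theta(\cdot\,;\xi)\|_{L^2[0,T]}<\rho^A\ \text{ for some $\rho$-wrong }\theta\big\}\le C\rho.$$

We use two facts about globally subanalytic sets (van den Dries (1986)). These are the sets defined by first-order formulas from polynomials and from real analytic functions restricted to compact boxes. We call them *definable*.

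(F1) In a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.

(F2) A positive definable function $\varphi$ on $(0,1]$ satisfies $\varphi(\rho)>\rho^{A_0}$ for some integer $A_0\ge1$ and all small $\rho$.

**Proof.** *Localization.* Let $U=\{i\}\cup S_i\cup S$, $q=\max(2s+1,L^2)$ and $K=K(q)$. The functions $V^kG_\theta$, $k\le K$, involve only genes that have a directed path of length at most $K$ to $U$. The number $N$ of these genes is at most $(2s+1)(s+1)^K$. The equations of genes at distance exactly $K$ are not used, and we replace their transcription rates by zero. No gene of $U$ is altered.

This gives a network on $N$ genes with the same functions $V^kG_\theta$, $k\le K$. Up to relabeling, there are finitely many possible diagrams together with the choice of $(i,S)$. It suffices to treat one of them.

Let $\pi$ be the parameter vector of the local network. Let $\Pi_\rho$ be the compact set of $\pi$ in the allowed ranges for which the relevant rates differ by at least $\rho$. The relevant rates are those of the sources in $U$ under (C2), and all local rates under (C3). The true $\pi$ lies in $\Pi_\rho$ when $\rho\le\gamma$. For $\xi\in[-B,B]^N$, put

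$$\Lambda(\pi,\xi,\rho)=\min\Big\{1,\ \inf_{\theta\ \rho\text{-wrong}}\sum_{k=0}^K|V^kG_\theta(\xi)|\Big\}.$$

This function is definable. Being $\rho$-wrong is a closed condition on $(\pi,\theta)$, and $\Theta_S$ is compact. So the infimum is attained when its range is nonempty, and $\Lambda$ is lower semicontinuous in $(\pi,\xi)$.

For each $\pi\in\Pi_\rho$, Proposition 1 gives $\Lambda>0$ for almost every $\xi$. Under (C3), we apply that proposition to $G_\theta$ multiplied by its two denominators. This does not change the order of vanishing along the trajectory.

*The bad set contains no cube.* Define

$$\varphi(\rho)=\inf_{\pi\in\Pi_\rho}\ \inf_{\zeta\in[-B,B-\rho]^N}\ \sup_{u\in[0,\rho]^N}\Lambda(\pi,\zeta+u,\rho),$$

with $\varphi(\rho)=1$ if $\Pi_\rho$ is empty. The supremum is positive and is lower semicontinuous in $(\pi,\zeta)$. By compactness, $\varphi(\rho)>0$. By (F2), $\varphi(\rho)>\rho^{A_0}$ for small $\rho$. Hence, for $\pi\in\Pi_\rho$, the set

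$$E_0=\{\xi\in[-B,B]^N:\Lambda(\pi,\xi,\rho)\le\rho^{A_0}\}$$

contains no axis-parallel cube of side $\rho$.

*The bad set has small volume.* Let $e_1,\dots,e_N$ be the coordinate vectors, and put $E_k=\{\xi:\xi+[0,\rho]e_k\subset E_{k-1}\}$. Then $E_N$ is empty. By (F1), a line parallel to $e_k$ meets $E_{k-1}$ in a bounded number of intervals, uniformly in the line, $\pi$ and $\rho$. Each interval loses length at most $\rho$ when we pass to $E_k$. By Fubini's theorem, $E_{k-1}\setminus E_k$ has volume at most $C\rho$. Summing over $k$ and using the density bound gives $P(\xi\in E_0)\le C\rho$.

*From derivatives to the integral.* Return to the full network. Its trajectories are uniformly bounded, since $|y_j|\le(s+1)B$ and $d_j\ge1/B$. The in-degree is bounded, so $|\Gamma_\theta^{(K+2)}|\le C$ on $[0,T]$. Also $\Gamma_\theta^{(k+1)}(0)=V^kG_\theta(\xi)$.

Suppose that the local coordinates of $\xi$ lie outside $E_0$ and that $\theta$ is $\rho$-wrong. Taylor's theorem and the equivalence of norms on polynomials of degree at most $K+1$ give, for $h\le\min(1,T)$,

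$$\|\Gamma_\theta\|_{L^2[0,h]}\ge h^{1/2}\big(c\,h^{K+1}\rho^{A_0}-Ch^{K+2}\big).$$

Take $h=c\rho^{A_0}/(2C)$. For small $\rho$, the right side is at least $\rho^A$ with $A=(K+3)A_0$. ∎

### A.6. Proofs for Section 3

**Proof of Theorem 3.** Let $J=\lfloor n^{1/3}\rfloor$. The trajectories are uniformly Lipschitz, and for large $n$ each averaging interval contains at least $n^{2/3}/2$ observations. Bound the largest squared noise average by the sum of the squared averages. This gives

$$\frac1m\sum_e\|\hat x_j^e-x_j(\cdot\,;\xi^e)\|_\infty^2\le Cn^{-2/3}(1+Z_j/m),$$

where $Z_j$ is chi-squared with $mJ$ degrees of freedom. We have $P(Z_j>5mJ)\le e^{-mJ}$. So, outside an event of probability at most $pe^{-mJ}$, the left side is at most $Cn^{-1/3}$ for every $j$. We work on the complement of this event.

With the true trajectories in place of the $\hat x^e$, criterion (3.1) equals $m^{-1}\sum_e\|\Gamma_\theta(\cdot\,;\xi^e)\|^2$. Each $F_{S,\theta}$ involves at most $s+1$ coordinates and is uniformly Lipschitz in them. The square roots of the two criteria therefore differ by at most $Cn^{-1/6}$, uniformly in $(i,S,\theta)$.

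At $S_i$ and the grid point nearest to $\theta_i$, the noise-free criterion is at most $Cn^{-2}$. Hence at $(\hat S_i,\hat\theta_i)$ it is at most $Cn^{-1/3}$. By Markov's inequality,

$$\|\Gamma_{\hat\theta_i}(\cdot\,;\xi^e)\|\le Cn^{-1/6}\quad\text{for at least $m/2$ values of }e.$$

Put $\rho=n^{-1/(7A)}$ and $\kappa=1/(28A)$. For $n\ge\max(n_0,\gamma^{-1/\kappa})$ with $n_0$ large, we have $\rho\le\min(\gamma,\rho_0)$ and $Cn^{-1/6}<\rho^A$. If some $\hat\theta_i$ is $\rho$-wrong, the event in Proposition 2 occurs for one pair $(i,S)$ in at least $m/2$ of the independent experiments. The total failure probability is thus at most

$$pe^{-mJ}+p(p+1)^s\,2^m(C\rho)^{m/2}.$$

Since $\rho^{1/2}=n^{-2\kappa}$, this is at most $p^{s+1}n^{-\kappa m}$ for a choice of $n_0$ that does not depend on $p$ or $m$. As $\rho\le n^{-\kappa}$, both assertions follow. ∎

**Proof of Theorem 4.** Let $J$ be uniform on $\{2,\dots,p-1\}$, independent of the initial states and errors. Consider the network

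$$x_j'=f(x_1)-x_j\quad(j<p),\qquad x_p'=f(x_J)-x_p.$$

It satisfies (C2) and has no sources. Condition on the initial states. Only the measurements of gene $p$ depend on $J$. For $j,k<p$ we have $x_j(t)-x_k(t)=(\xi_j-\xi_k)e^{-t}$. So, in experiment $e$, the expression and the transcription rate of gene $p$ depend on $J$ only through $\xi_J^e$. At each time, both are $1/4$-Lipschitz functions of that number.

We bound the mutual information $I$ between $J$ and the data by the covering argument of Yang and Barron (1999). Take at most $2B\sqrt n+1$ points such that every point of $[-B,B]$ is within $n^{-1/2}$ of one of them. Replacing each $\xi_J^e$ by the nearest such point gives a law whose Kullback–Leibler divergence from the true law is at most $m/(16\sigma^2)$. Comparison with the uniform mixture of all these rounded laws gives

$$I\le m\log(2B\sqrt n+1)+\frac m{16\sigma^2}.$$

A list independent of $J$ would contain $J$ with probability at most $M/(p-2)$. The data processing inequality therefore gives

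$$P(J\in\hat{\mathcal M})\,\log\{(p-2)/M\}\le I+\log2.$$

Average over the initial states, and choose the value of $J$ with the smallest probability of success. ∎
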